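# Quantifier Alternation and the Sample Complexity of Rational Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes are needed to synthesise strategies from logical specifications in a finite-horizon concurrent stochastic game with unknown dynamics. A specification quantifies over strategies in $k$ blocks and combines $d$ satisfaction probabilities, as in probabilistic Strategy Logic. A game with $S$ states and $A$ joint actions has about $S^2A$ parameters. We show that, for fixed $k$, $d$, horizon and accuracy $\varepsilon$, every specification can nevertheless be learned from $O(SA\log(SA))$ episodes, whatever the size of its temporal formulas. The hidden constant is polynomial for $k=1$ and a tower of $k-2$ exponentials for $k\ge2$. We prove that this height is exact, and that nearly $S^2A$ episodes are necessary for games smaller than the tower. The two classical forms of rational synthesis fall on different levels. The cooperative problem costs polynomially in the number $n$ of agents. The non-cooperative problem requires $\widetilde\Omega(SA\min\{S,\varepsilon^{-\Omega(n)}\})$ episodes, even with four joint actions per state.

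**Keywords:** Multi-agent Reinforcement Learning, Rational Synthesis, Strategy Logic, Sample Complexity

## 1 Introduction

Requirements on a multi-agent system usually quantify over strategies. One may ask for a controller that succeeds against every opponent, or for a stable profile under which a task is completed. *Strategy Logic* [20] and its probabilistic extension [3] express such requirements in a common language.

*Rational synthesis* is a central example. Its *cooperative* form [12] asks for some equilibrium that satisfies a temporal requirement. Its *non-cooperative* form [17] asks for a system strategy that satisfies the requirement at every equilibrium of the remaining agents. The second form is needed when those agents learn on their own, since the designer then cannot choose their equilibrium.

Adalat, Hamel-De le Court and Belardinelli [1] pose the cooperative problem for finite-horizon games with unknown dynamics and probabilistic LTL$_f$ objectives. They certify the thresholds of a learned profile by sampling and assess its stability heuristically. Claims about *all* equilibria, such as infeasibility, are left outside their model-free approach. Such claims can be settled approximately by estimating the whole transition kernel, using about $S^2A$ episodes. We ask which specifications force this cost, and find that the answer is governed by quantifier alternation.

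**Contributions.** (i) We give one algorithm that learns every prenex specification, together with a strategy for its outermost quantifier, from a number of episodes nearly linear in $SA$ (Theorem 1). (ii) We prove that the tower in its bound has the right height for every $k\ge2$, already at constant horizon (Theorem 2). (iii) We show that non-cooperative rational synthesis can be exponentially more expensive in the number of agents than the cooperative problem, although the joint action space stays bounded (Corollary 1 and Theorem 3).

| Specification | Sufficient | Necessary |
|---|---|---|
| $k=1$, including cooperative synthesis | $\min\{S,d^2\}$ | |
| Non-cooperative synthesis | $\min\{S,(H/\varepsilon)^{O(n)}\}$ | $\min\{S,\varepsilon^{-\Omega(n)}\}$ |
| $k\ge2$ blocks | $\min\{S,\exp_{k-2}((H/\varepsilon)^{O(d)})\}$ | $\min\{S,\exp_{k-2}(\varepsilon^{-\Omega(d)})\}$ |

*Table 1: Episodes divided by $SA$, for horizon $H$. Logarithmic factors are omitted, as is a polynomial in $H/\varepsilon$ in the upper bounds. Here $\exp_0(y)=y$ and $\exp_{j+1}(y)=e^{\exp_j(y)}$.*

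All proofs are in Appendix A.

## 2 Preliminaries

**Multi-agent Reinforcement Learning.** A concurrent stochastic game has states $\{1,\dots,S\}$, an initial state $s_0$ and a horizon $H$. At state $s$ the agents choose legal actions simultaneously. There are at most $A$ legal joint actions $a$, and the next state is drawn from $P(\cdot\mid s,a)$.

A *strategy* maps each history $s_0a_0\cdots s_t$ to a distribution over the agent's legal actions. Agents therefore observe actions, have perfect recall and randomise independently. The *learner* knows everything except $P$. It chooses joint actions in episodes that start at $s_0$.

**Quantified Probabilistic Objectives.** A *path payoff* is a function from state sequences $s_0\cdots s_H$ to $[0,1]$. The indicator of an LTL$_f$ formula is an example. Its complement encodes an upper-bound requirement, as in [1].

**Definition 1 (Specification).** Take strategy variables, each belonging to one agent, grouped into blocks $\sigma_1,\dots,\sigma_k$. A *binding* selects one variable for each agent. A binding and a path payoff define two kinds of *term*:

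- the expected payoff under the binding;
- the maximum of this expectation when one named agent may replace its strategy arbitrarily (a *best-response term*).

A *specification* with term vector $z\in[0,1]^d$ has the value
$$V=\mathrm Q_1\sigma_1\cdots\mathrm Q_k\sigma_k\ F\big(z(\sigma_1,\dots,\sigma_k)\big),$$
where each $\mathrm Q_j$ is $\max$ or $\min$, and $F$ is $1$-Lipschitz in the sup norm.

Definition 1 is a quantitative form of prenex probabilistic Strategy Logic; compare [3, 6]. Boolean combinations of thresholds are expressed by minima and maxima of their margins.

**Rational Synthesis.** Let $u_i$ be agent $i$'s expected payoff and $b_i$ its best-response term. A profile is an $\alpha$-*equilibrium* of a set of agents if $b_i-u_i\le\alpha$ for each of them. The *cooperative* problem asks for an $\alpha$-equilibrium of all $n$ agents with $u_i\ge q_i$ for designated agents $i$.

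**Definition 2 (Non-Cooperative Rational Synthesis).** The agents are a system $0$ and followers $1,\dots,n$. Given $q,\alpha,\varepsilon$, return one of the following:

- a system strategy against which every $\alpha$-equilibrium of the followers has $u_0\ge q$;
- "no", which is correct only if no system strategy ensures $u_0\ge q+\varepsilon$ at every $(\alpha+\varepsilon)$-equilibrium of the followers.

**Problem Statement.** After negating $F$ if necessary, assume $\mathrm Q_1=\max$. Let $\varepsilon\le1/2$ and $\delta\le1/3$.

**Definition 3 (Learning a Specification).** The learner returns $\widehat V$ and strategies $\hat\sigma_1$ for the first block. With probability at least $1-\delta$, they must satisfy
$$|\widehat V-V|\le\varepsilon,\qquad \mathrm Q_2\sigma_2\cdots\mathrm Q_k\sigma_k\,F\big(z(\hat\sigma_1,\sigma_2,\dots,\sigma_k)\big)\ge V-\varepsilon .$$

## 3 Encoding Quantified Objectives

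We summarise each subgame by a nested set of term vectors and estimate these sets backwards in time. With far fewer than $S$ samples per state–action pair, most successors are never observed, but the strategy must still act well at them. Algorithm 1, at the end of this section, collects the steps.

**Types.** Let $\mathcal T_0=[0,1]^d$ with the sup distance. Let $\mathcal T_{j+1}$ consist of the nonempty compact subsets of $\mathcal T_j$, with the Hausdorff distance. We call the elements *types* and write $\operatorname{dist}$ at every level. All distances are at most $1$.

A *node* is a state sequence $x=s_0\cdots s_t$, and $z_x$ is the term vector of the subgame after $x$.

**Definition 4 (Residual Type).** For first-block strategies $\sigma_1$ in that subgame, let
$$\mathsf{tp}_x(\sigma_1)=\{\cdots\{z_x(\sigma_1,\dots,\sigma_k):\sigma_k\}\cdots:\sigma_2\}\in\mathcal T_{k-1}.$$
For $k=1$ this is $z_x(\sigma_1)$. For $X\in\mathcal T_{k-1}$, let $\mathsf{val}(X)$ be the result of applying $\mathrm Q_2,\dots,\mathrm Q_k$ to $F$ along the nesting of $X$.

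Thus $V=\max_{\sigma_1}\mathsf{val}(\mathsf{tp}_{s_0}(\sigma_1))$. Suppose $x$ ends in $s$. Write $\xi_j$ for the first-step mixed actions of block $j$, and $\sigma^{a,s'}$ for the continuation of $\sigma$ after $(a,s')$. Then
$$z_x(\sigma)=\Phi_{\xi_1,\dots,\xi_k}\big((y_a)_a\big),\qquad y_a=\sum_{s'}P(s'\mid s,a)\,z_{xs'}(\sigma^{a,s'}).\tag{1}$$
In an expectation coordinate, $\Phi$ averages $y_a$ under the binding. In a best-response coordinate, it averages over the other agents' actions and maximises over the named agent's action.

We extend both operations to types by recursion on the level:
$$\bigoplus_sp_sX_s=\Big\{\bigoplus_sp_sY_s:Y_s\in X_s\Big\},\qquad
\Phi_{\xi_1..\xi_j}\big((X_a)_a\big)=\Big\{\Phi_{\xi_1..\xi_{j+1}}\big((Y_a)_a\big):\xi_{j+1},\ Y_a\in X_a\Big\}.$$
At level $0$, $\bigoplus$ is an ordinary sum. Weights are non-negative, and we only form sums that remain in the cube.

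**Lemma 1 (Composition).**

(a) $\mathsf{tp}_x(\sigma_1)=\Phi_{\xi_1}\big((\bigoplus_{s'}P(s'\mid s,a)\,\mathsf{tp}_{xs'}(\sigma_1^{a,s'}))_a\big)$.

(b) The maps $\Phi_{\xi_1}$ and $\mathsf{val}$ are $1$-Lipschitz, the former for the maximum distance over $a$. Moreover,
$$\operatorname{dist}\Big(\bigoplus p_sX_s,\bigoplus p'_sX'_s\Big)\le\sum_sp_s\operatorname{dist}(X_s,X'_s)+\|p-p'\|_1 .$$

Proof in Appendix A.1. Lemma 1 reduces learning to estimating a weighted sum of known types with unknown weights.

### 3.1 Linearisation

Set $G=\lceil30kH/\varepsilon\rceil$ and
$$D_0=d,\qquad D_{j+1}=(11G)^{D_j},\qquad D=D_{k-1}.$$
Let $\mathcal W_j$ be the set of $w\in(GD_j)^{-1}\mathbb Z^{D_j}$ with $\|w\|_1\le1$. Every point of the unit $\ell_1$-ball is within $\ell_1$-distance $1/G$ of $\mathcal W_j$. Also $|\mathcal W_j|\le2^{D_j}\binom{(G+1)D_j}{D_j}\le D_{j+1}$. We list $\mathcal W_j$ with repetitions so that it has exactly $D_{j+1}$ entries.

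**Definition 5 (Iterated Support Function).** Define $\Lambda_j:\mathcal T_j\to[-1,1]^{D_j}$ by $\Lambda_0(z)=z$ and
$$\Lambda_{j+1}(X)_w=\max_{Y\in X}\langle w,\Lambda_j(Y)\rangle\qquad(w\in\mathcal W_j).$$

By induction, $\Lambda_j(\bigoplus p_sX_s)=\sum p_s\Lambda_j(X_s)$. This vector is an ordinary expectation and can be estimated by sampling. It ignores non-convexity at every level, but little is lost when all weights are small.

**Lemma 2 (Rigidity of Light Sums).** Let $j\le k-1$. Let $p,p'$ be weight vectors with total mass at most $1$ and entries at most $2/(GD)$. For $X_s,X'_s\in\mathcal T_j$,
$$\operatorname{dist}\Big(\bigoplus p_sX_s,\bigoplus p'_sX'_s\Big)\le\Big\|\sum p_s\Lambda_j(X_s)-\sum p'_s\Lambda_j(X'_s)\Big\|_\infty+\frac{6j}G .$$

Proof in Appendix A.2.

### 3.2 PAC Guarantees by Sampling

Let $\Gamma_0=\{0,1/G,\dots,1\}^d$, and let $\Gamma_{j+1}$ consist of the nonempty subsets of $\Gamma_j$. By induction, $|\Gamma_j|\le D_{j+1}$. Rounding down every vector inside $X\in\mathcal T_j$ gives a type $\lfloor X\rfloor\in\Gamma_j$ within distance $1/G$ of $X$.

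Fix nonempty sets $\mathcal C_1,\dots,\mathcal C_S\subseteq\Gamma_{k-1}$. A *selection* is a map $f$ with $f(s)\in\mathcal C_s$. For $w\in\mathcal W_{k-1}$, let $f_w(s)$ maximise $\langle w,\Lambda_{k-1}(\cdot)\rangle$ over $\mathcal C_s$, with ties broken in a fixed order.

**Definition 6 (Rule).** A selection $f$ is a *rule* if $\{1,\dots,S\}$ splits into at most $3GD$ intervals, each of which is a singleton or an interval on which $f$ equals some $f_w$.

There are at most $(2SD_k)^{3GD}$ rules, whereas selections may be exponentially many in $S$.

**Lemma 3 (Rules Suffice and Generalise).** Let $p$ be a distribution on the states.

(a) For every selection $v$, some rule $f$ satisfies $\operatorname{dist}(\bigoplus p_sv(s),\bigoplus p_sf(s))\le6k/G$.

(b) Let $\hat p$ be the empirical distribution of $N\ge CG^4D^2\ln(SA/\delta)$ samples, where $C$ is an absolute constant. Except with probability $\delta/(2AHS^H)$, every rule satisfies $\operatorname{dist}(\bigoplus\hat p_sf(s),\bigoplus p_sf(s))\le6k/G$.

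Proof in Appendix A.3. The next lemma obtains the samples from episodes, with no reachability assumption.

**Lemma 4 (Exploration).** Fix $t<H$ and $N\ge G^4\ln(SA/\delta)$. There is a procedure using $O(SAG^2N)$ episodes whose choices ignore the successors observed at time $t$. Call $(s,a)$ *known at $t$* if the procedure plays it at least $N$ times at time $t$. Except with probability $\delta/(2H)$, every joint policy uses an unknown pair at time $t$ with probability at most $1/G$.

Proof in Appendix A.4.

### 3.3 Learning Guarantees

**Algorithm 1: Learning a quantified specification.**

1. Set $N=\lceil CG^4\min\{S,D^2\}\ln(SA/\delta)\rceil$.
2. For each $t<H$, run the procedure of Lemma 4 afresh. For a known pair, let $\widehat P_t(\cdot\mid s,a)$ be the empirical distribution of its first $N$ successors. For an unknown pair, choose any distribution.
3. At each node $x$ of time $H$, no moves remain and $\mathsf{tp}_x$ is known. Set $\mathcal C_x=\{\lfloor\mathsf{tp}_x\rfloor\}$.
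4. For $t=H-1,\dots,0$ and each node $x$ of time $t$ ending in $s$, let $\mathcal C_x$ consist of all types
$$\Big\lfloor\Phi_{\xi_1}\Big(\big(\textstyle\bigoplus_{s'}\widehat P_t(s'\mid s,a)f_a(s')\big)_a\Big)\Big\rfloor .$$
Here $\xi_1$ is arbitrary, and each $f_a$ is a rule for $(\mathcal C_{xs'})_{s'}$. If $S\le D^2$, allow all selections. Store one witness $(\xi_1,(f_a)_a)$ for each element of $\mathcal C_x$.
5. Choose $X\in\mathcal C_{s_0}$ maximising $\mathsf{val}$. Return $\widehat V=\mathsf{val}(X)$ and the strategies $\sigma^X$ defined as follows. Keep the current type in memory, play its stored $\xi_1$, and after $(a,s')$ replace the type by $f_a(s')$.

The same samples serve all nodes of time $t$ that end in $s$, much as counterfactual replay serves all automaton states in [1].

**Theorem 1 (Learning Every Specification).** Algorithm 1 learns any specification with $k$ blocks and $d$ terms from
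$$O\Big(SA\,(kH/\varepsilon)^7\min\{S,D^2\}\ln(SA/\delta)\Big)$$
episodes. Here $D=d$ for $k=1$. For $k\ge2$, we have $D^2\le\exp_{k-2}((H/\varepsilon)^{C_kd})$, where $C_k$ depends only on $k$.

Proof in Appendix A.5. The bound does not involve the size of the temporal formulas or their automata.

**Corollary 1 (Rational Synthesis).** With probability at least $1-\delta$:

(a) $SAn^2\operatorname{poly}(H/\varepsilon)\ln(SA/\delta)$ episodes suffice either to certify that the cooperative problem is infeasible, or to find an $(\alpha+\varepsilon)$-equilibrium that meets the thresholds within $\varepsilon$.

(b) $SA\min\{S,(H/\varepsilon)^{O(n)}\}\operatorname{poly}(H/\varepsilon)\ln(SA/\delta)$ episodes suffice for non-cooperative rational synthesis.

Proof in Appendix A.5.

## 4 Lower Bounds

Our lower bounds hold for $\delta=1/3$, even when the learner has a simulator and returns only the value or a yes/no answer. We construct a specification whose value is a total variation distance, which is hard to estimate. To evaluate that distance, the first agent must use the same subset of $K$ leaves in two branches of the game. Each further quantifier checks the consistency of the preceding one using an exponentially smaller set of challenges.

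**The Challenge Game.** Fix $m\ge1$ and $h\ge8m$, and put $K=h^m$. Let $\mathbb F$ be a field of order $2^b\in[4mh,8mh)$, identified additively with $\{0,1\}^b$. Choose $I\subset\mathbb F$ with $|I|=h$, and let $U$ be uniform on $I^m$. The set of *positions* is
$$\mathcal M_2=\{w\in\mathbb F^m:w_1\notin I\}\times\{0,1\}^b,\qquad|\mathcal M_2|\le(8mh)^{m+1}\le K^4 .$$

For $2\le j<k$, let $\mathcal M_{j+1}$ have $\lceil8\ln|\mathcal M_j|\rceil$ elements. The Gilbert–Varshamov bound gives a code $\mathrm{Enc}_j:\mathcal M_j\to\{0,1\}^{\mathcal M_{j+1}}$ of relative distance at least $1/4$.

Finally, suppose $|\mathcal M_k|\le(g/5)^r$. Choose $v:\mathcal M_k\to[0,1]^r$ whose values have pairwise squared distances at least $r/g^2$. This is possible because a Euclidean ball of radius $\sqrt r/g$ has volume less than $(5/g)^r$.

Agents $1,\dots,k$ play as follows.

1. Agent 1 walks down a deterministic tree to a *gate* state and chooses an action. Each gate–action pair $\rho$, called a *row*, has an unknown distribution $P_\rho$ on $I^m$. With probability $1/2$, play enters a *test* leaf $\lambda\sim P_\rho$. Otherwise it enters a *reference* leaf $\lambda\sim U$.
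2. Agent 2 chooses $u\in\mathbb F^{m-1}$, naming the line $\ell(y)=\lambda+(y-\lambda_1)(1,u)$.
3. Agent 1 chooses $p\in\mathbb F[y]$ of degree at most $mh$. Its *claim* is $\mathbf 1[p(\lambda_1)=1]$.
4. Agent 2 chooses $y\in\mathbb F\setminus I$ and $i\in\{0,1\}^b$. This selects the position $\pi_2=(\ell(y),i)$. The *first bit* is $\langle i,p(y)\rangle\bmod2$.
5. Agents $j=3,\dots,k$ in turn choose $\pi_j\in\mathcal M_j$. For $2\le j<k$, the *$j$th bit* is $\mathrm{Enc}_j(\pi_j)[\pi_{j+1}]$.

The moves in steps 2–5 take $O(h\log K)$ bits for fixed $k$. They are recorded in the states visited, so path payoffs can read them. A move can be made in one step, or spelled bit by bit using two states per bit, with every string decoded as some legal move.

At any leaf, agent 2 can reach any given position through a unique choice of $(u,y,i)$. For $j\ge2$, call agent $j$ *constant* if it always selects the same $\pi_j$.

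Let $B$ be the mean claim in the test branch minus the mean claim in the reference branch. Let $\beta_j,\beta'_j$ be the means of the $j$th bit in these branches. Define
$$e_1=\min\{\beta_1+\beta_1',\,2-\beta_1-\beta_1'\},\qquad\tau^*=\max_\rho\mathrm{TV}(P_\rho,U).$$

**Lemma 5 (Challenge and Response).**

(a) Against every strategy of agent 1, some constant strategy of agent 2 gives $B-3e_1\le\tau^*$.

(b) Agent 1 has a pure strategy under which, whatever the others do, $B=\tau^*$ and the first bit is a fixed function of the position.

Proof in Appendix A.6. Let $\pi_k,\pi'_k$ be independent draws from the two branches, and put
$$e_j=\beta_j(1-\beta_j')+\beta_j'(1-\beta_j)\quad(2\le j<k),\qquad e_k=\tfrac1r\,\mathbb E\|v(\pi_k)-v(\pi_k')\|_2^2 .$$
With $c_1=6$, $c_j=4c_{j-1}$ for $2\le j<k$, and $c_k=g^2c_{k-1}$, define
$$F_0=B-3e_1+\sum_{j=2}^k(-1)^jc_je_j .$$
Each branch contributes $k+r+1$ expectation terms: the claim, the $k-1$ bits, the $r$ coordinates of $v$, and $\|v\|_2^2/r$. As a function of these terms, $F_0$ is $O(4^kg^2)$-Lipschitz.

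**Proposition 1 (A Specification Computes Total Variation).** With $\sigma_j$ ranging over agent $j$'s strategies,
$$\max_{\sigma_1}\min_{\sigma_2}\max_{\sigma_3}\cdots F_0=\tau^* .$$

Proof in Appendix A.6.

**Lemma 6 (Testing Many Rows).** There are constants $0<\tau_0<\tau_1<1$ with the following property. For $M$ rows and large $K$, distinguishing $\tau^*\le\tau_0$ from $\tau^*\ge\tau_1$ with probability $2/3$ requires $\Omega(MK/\ln K)$ samples.

Proof in Appendix A.7.

**Theorem 2 (The Tower Is Necessary).** Fix $k\ge2$ and $d\ge4k+6$. Put $Y=\exp_{k-2}(\varepsilon^{-d/128})$. Consider specifications with $k$ blocks and $d$ terms.

(a) For all large $S$, all $A\ge2$ and all sufficiently small $\varepsilon$, learning at horizon $H=O(\log^2S)$ requires $\Omega(SA\,K_*/\ln^2K_*)$ episodes in the worst case, where $K_*=\min\{S,Y\}$.

(b) For every $a>0$ and all sufficiently small $\varepsilon$, there is a value of $S=A$ for which learning at horizon $k+4$ requires at least $SA(\ln S)^aY$ episodes.

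Proof in Appendix A.8. By part (a), estimating the whole kernel is nearly optimal when $S\le Y$, up to polynomial factors in $H/\varepsilon$. Part (b) shows that the tower cannot be traded for a dependence on the horizon or for any power of $\ln S$.

**Theorem 3 (Non-Cooperative Synthesis Is Exponential in the Number of Agents).** There is an absolute constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $n\ge9$, $A\ge4$ and all large $S$. Non-cooperative rational synthesis with $\alpha=0$, $q=1/2$ and $H=O(\log^2S)$ requires $\Omega(SA\,K_*/\ln^2K_*)$ episodes, where $K_*=\min\{S,\varepsilon^{-n/160}\}$.

Proof in Appendix A.9. In particular, at constant accuracy and with $A=4$, $O(\log S)$ followers force $\widetilde\Omega(S^2)$ episodes. The cooperative problem on the same games needs only $\widetilde O(S)$.

**Boolean Objectives.** Both theorems hold with LTL$_f$ objectives. Append $O(\log(1/\varepsilon))$ fair random bits, read as a number in $[0,1)$, and require that number to be less than the path payoff. This rounds payoffs up by at most $\varepsilon^2$, which the margins in both proofs absorb. Any set of fixed-length paths is LTL$_f$-definable when states have distinct labels.

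In Theorems 2(a) and 3, we may first increase $\varepsilon$ so that $\log(1/\varepsilon)=O(\log S)$ without changing $K_*$. In Theorem 2(b), one chance step supplies all the bits.

## 5 Related Work

Adalat et al. [1] introduce the learning problem that motivates ours. They use strategies that are memoryless on a product with reward automata, and their convergence result for Nash-Q needs a continuity assumption. We use the perfect-recall semantics customary in Strategy Logic.

He and Parker [14] learn welfare-optimal approximate equilibria of two-player concurrent games with sample complexity quadratic in $S$, under a reachability condition. The reward-free guarantees of Liu et al. [19] are also quadratic. Li et al. [18] obtain linear bounds for zero-sum and coarse correlated equilibria, and Kearns et al. [16] find some equilibrium by sparse sampling. We know of no earlier subquadratic bound, or alternation lower bound, for general quantified specifications. The non-elementary bounds for Strategy Logic [20] concern computation on a known model.

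Recursion on sets of continuation values goes back to Abreu et al. [2], and Gan and Majumdar [13] use it for optimal correlated equilibria. Brice et al. [7] track payoffs together with best-response values in known games. Their characteristic vectors correspond to our types for $k=1$.

Several of our tools are classical. Lemma 1 follows the composition method [9]. Definition 5 iterates the linear embedding of convex sets [21]. Lemma 2 extends the convexification argument behind the law of large numbers for random sets [4, 22], and Lemma 4 adapts optimistic Q-learning [15, 24]. The challenge game combines low-degree extensions [5] with competing provers [10]. It is related to Feldman's example of slow uniform convergence for convex functions [11].

## 6 Conclusions and Future Work

Claims about all equilibria of an unknown game can be certified without estimating its kernel. The cost per state–action pair is polynomial for one quantifier block and exponential in the number of terms for two. It rises by one exponential with each further block.

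Our bounds concern samples, and we make no claim of computational efficiency. The upper bound has $H$ inside the tower, and we do not know whether this is necessary. The lower bounds use objectives whose automata can have size quasi-polynomial in $S$. Quantifiers and probability thresholds nested under temporal operators, as well as unobserved actions, remain to be studied.

## Appendix A: Technical Details

We use two facts of convex geometry.

- *Duality.* The sup distance from $y$ to a compact convex set $\mathcal K$ is $\max_{\|w\|_1\le1}\big(\langle w,y\rangle-\max_{y'\in\mathcal K}\langle w,y'\rangle\big)$.
- *Shapley–Folkman* [22]. A point in a sum of convex hulls of subsets of $\mathbb R^D$ has a representation in which all but at most $D$ summands belong to the subsets themselves.

### A.1 Proof of Lemma 1

Strategy spaces are compact and terms are continuous, so residual types are compact at every level.

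A block of strategies at $x$ consists of first-step mixed actions and a freely chosen continuation for each $(a,s')$. A deviating agent can also optimise separately after each $(a,s')$. This proves (1). Taking the set of outcomes over $\sigma_k$, then over $\sigma_{k-1}$, and so on down to $\sigma_2$, gives exactly the recursive definitions of $\bigoplus$ and $\Phi$. This proves (a).

The inequalities for $\Phi$ and $\bigoplus$ hold for vectors. To pass to the next level, match each chosen element with a nearest element of the corresponding set, and keep the mixed actions unchanged. Finally, maximising or minimising a $1$-Lipschitz function over a set is $1$-Lipschitz in the Hausdorff distance. ∎

### A.2 Proof of Lemma 2

We induct on $j$. The case $j=0$ is an identity.

At level $j+1$, write $X=\bigoplus p_sX_s$ and $X'=\bigoplus p'_sX'_s$, and let $\eta=\|\Lambda_{j+1}(X)-\Lambda_{j+1}(X')\|_\infty$. Take $Y=\bigoplus p_sY_s\in X$, with $Y_s\in X_s$. For $\|w\|_1\le1$, choose $w'\in\mathcal W_j$ within $1/G$ of $w$. Then
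$$\langle w,\Lambda_j(Y)\rangle\le\Lambda_{j+1}(X)_{w'}+\frac1G\le\max_{Y'\in X'}\langle w,\Lambda_j(Y')\rangle+\eta+\frac2G .$$
By duality, $\Lambda_j(Y)$ is within $\eta+2/G$ of
$$\operatorname{conv}\Lambda_j(X')=\sum_sp'_s\operatorname{conv}\Lambda_j(X'_s).$$

Apply Shapley–Folkman to a nearest point. Replace the at most $D_j\le D$ exceptional summands by elements of $p'_s\Lambda_j(X'_s)$. Each replacement costs at most $2p'_s\le4/(GD)$. We obtain $Y'_s\in X'_s$ with
$$\Big\|\sum p_s\Lambda_j(Y_s)-\sum p'_s\Lambda_j(Y'_s)\Big\|_\infty\le\eta+\frac6G .$$
The induction hypothesis gives $\operatorname{dist}(Y,\bigoplus p'_sY'_s)\le\eta+6(j+1)/G$. Exchanging $X$ and $X'$ completes the step. ∎

### A.3 Proof of Lemma 3

Write $L=GD$ and $\Lambda=\Lambda_{k-1}$.

(a) For $i=1,\dots,L$, mark the first state at which the cumulative mass of $p$ reaches $i/L$. The marked states and the gaps between them form at most $2L+1\le3L$ intervals. Each gap has mass at most $1/L$. Set $f=v$ on the marked states.

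For a gap $J$, let $\mathcal K_J=\{\sum_{s\in J}p_s\Lambda(f_w(s)):w\in\mathcal W_{k-1}\}$. If $w'\in\mathcal W_{k-1}$ is within $1/G$ of $w$, optimality of $f_{w'}(s)$ gives
$$\langle w,\Lambda(v(s))-\Lambda(f_{w'}(s))\rangle\le\langle w-w',\Lambda(v(s))-\Lambda(f_{w'}(s))\rangle\le2/G .$$
By duality, $\sum_{s\in J}p_s\Lambda(v(s))$ is within $2p(J)/G$ of $\operatorname{conv}\mathcal K_J$.

Sum over the gaps and apply Shapley–Folkman. Replacing the exceptional summands costs at most $D\cdot2/L=2/G$. We obtain one direction per gap, and hence a rule $f$. The linearised sums of $f$ and $v$ over all gaps differ by at most $4/G$.

By Lemma 2, the corresponding sums of types differ by at most $4/G+6(k-1)/G\le6k/G$. Adding the marked states, where $f=v$, does not increase the distance.

(b) Let $\mathcal H=\{s:p_s>1/L\}$, so that $|\mathcal H|\le L$. Consider the following events.

1. $\sum_{s\in\mathcal H}|\hat p_s-p_s|\le1/G$.
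2. $\hat p_s\le2/L$ for every $s\notin\mathcal H$.
3. $\|\sum_{s\notin\mathcal H}(\hat p_s-p_s)\Lambda(f(s))\|_\infty\le1/G$ for every rule $f$.

Hoeffding's inequality for the first and third events, and Chernoff's for the second, bound the total failure probability by
$$\big(2^L+2D(2SD_k)^{3L}\big)e^{-N/(2G^2)}+Se^{-N/(3L)} .$$
Since $\ln D_k=D\ln(11G)$ and $H\le G$, this is at most $\delta/(2AHS^H)$ for large $C$.

On these events, apply Lemma 1(b) on $\mathcal H$ and Lemma 2 on its complement. The total error is at most $2/G+6(k-1)/G\le6k/G$. ∎

### A.4 Proof of Lemma 4

We use the weights of [15, Lemma 4.1]. These are non-negative numbers $\alpha_j^i$, for $1\le i\le j$, with
$$\sum_{i\le j}\alpha_j^i=1,\qquad\sum_{i\le j}(\alpha_j^i)^2\le\frac{2H}j,\qquad\sum_{j\ge i}\alpha_j^i=1+\frac1H .$$
Run $E$ episodes, and put $\iota=\ln(2H^2SAE/\delta)$.

Before episode $\nu$, set $V_t^\nu(s)=1$ if some action at $s$ has been played fewer than $N$ times at time $t$. Otherwise set $V_t^\nu(s)=0$. At time $t$, play such an action whenever one exists.

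For $l<t$, suppose $(s,a)$ has been played at time $l$ in the earlier episodes $\nu_1,\dots,\nu_j$, with successors $s'_1,\dots,s'_j$. Define
$$Q_l^\nu(s,a)=\sum_{i=1}^j\alpha_j^iV_{l+1}^{\nu_i}(s'_i)+\sqrt{H\iota/j},\qquad V_l^\nu(s)=\min\{1,\max_aQ_l^\nu(s,a)\},$$
with $Q_l^\nu(s,a)=1$ when $j=0$. At time $l$, play greedily.

*Optimism.* Let $O_l^\nu(s)$ be the largest probability of reaching $\{V_t^\nu=1\}$ at time $t$ from state $s$ at time $l$. It is determined before episode $\nu$ and is non-increasing in $\nu$. By Azuma–Hoeffding and a union bound, except with probability $\delta/(2H)$,
$$\sum_i\alpha_j^i\Big(O_{l+1}^{\nu_i}(s'_i)-\sum_{s'}P(s'\mid s,a)O_{l+1}^{\nu_i}(s')\Big)\ge-\sqrt{H\iota/j}$$
for all $l,s,a,j$. Backward induction on $l$, using monotonicity in $\nu$, then gives $V_l^\nu\ge O_l^\nu$.

*Counting.* Let $Z_l=\sum_\nu V_l^\nu(s_l^\nu)$, evaluated at the states actually visited. Then $Z_t\le SAN$. For $l<t$, first visits contribute at most $SA$ and the square-root terms contribute at most $2\sqrt{H\iota SAE}$. Each successor value is reused with total weight at most $1+1/H$. Hence
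$$Z_l\le SA+2\sqrt{H\iota SAE}+(1+1/H)Z_{l+1}.$$
It follows that
$$E\,O_0^{E+1}(s_0)\le Z_0\le e\big(SAN+HSA+2H\sqrt{H\iota SAE}\big).$$
For $E$ a sufficiently large constant multiple of $SAG^2N$, this gives $O_0^{E+1}(s_0)\le1/G$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

The sets $\mathcal C_{xs'}$ at time $t+1$ depend only on the exploration runs for later times. The run for time $t$ ignores its final successors. Conditional on the later runs and on the rest of this run, those successors are therefore independent samples from the appropriate transition distributions.

We can thus apply Lemma 3(b) to each node and known pair. There are at most $AHS^H$ such combinations. If $S\le D^2$, we instead use $\|\widehat P_t(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le1/G$. This follows from Hoeffding's inequality over $2^S$ sign patterns, and by Lemma 1(b) it gives the same conclusion for all selections.

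With probability at least $1-\delta$, all these estimates and all conclusions of Lemma 4 hold. Define $W_H=1/G$ and
$$W_t(s)=\frac{13k}G+\max_a\Big\{\mathbf 1[(s,a)\text{ unknown at }t]+\sum_{s'}P(s'\mid s,a)W_{t+1}(s')\Big\}.$$
This is the Bellman equation of a single-controller problem. Lemma 4 therefore gives
$$W_0(s_0)\le(13kH+H+1)/G\le\varepsilon/2 .$$

We claim that at every node $x$ of time $t$ ending in $s$:

(i) every $X\in\mathcal C_x$ satisfies $\operatorname{dist}(\mathsf{tp}_x(\sigma^X),X)\le W_t(s)$;

(ii) for every $\sigma_1$, some $X\in\mathcal C_x$ satisfies $\operatorname{dist}(\mathsf{tp}_x(\sigma_1),X)\le W_t(s)$.

Both statements hold at time $H$. We proceed backwards, using Lemma 1.

For (i), take the stored witness of $X$. For each $a$, replacing the true continuation types by $f_a(s')$ costs at most $\sum_{s'}P(s'\mid s,a)W_{t+1}(s')$. Replacing $P$ by $\widehat P_t$ costs at most $6k/G$ for a known pair, and at most $1$ otherwise. The map $\Phi_{\xi_1}$ does not increase the largest error, and rounding adds $1/G$.

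For (ii), use induction to choose $v_a(s')\in\mathcal C_{xs'}$ within $W_{t+1}(s')$ of $\mathsf{tp}_{xs'}(\sigma_1^{a,s'})$. Replace $v_a$ by a rule using Lemma 3(a), at an additional cost of $6k/G$. Keep the first-step mixed actions of $\sigma_1$ and continue as in (i). The new errors for a known pair total at most $(12k+1)/G\le13k/G$.

Since $\mathsf{val}$ is $1$-Lipschitz, (ii) gives $\widehat V\ge V-\varepsilon/2$. Statement (i) gives $V\ge\mathsf{val}(\mathsf{tp}_{s_0}(\sigma^X))\ge\widehat V-\varepsilon/2$. These imply Definition 3.

The $H$ runs use $O(SAG^3N)$ episodes. Finally, $D_1=(11G)^d$, and $D_{j+1}^{\,c}\le\exp(D_j^{\,c+2})$ for $j,c\ge1$. Iterating gives the stated bound on $D^2$. ∎

For Corollary 1(a), use one maximising block. Let $F$ be the minimum of the designated margins $u_i-q_i$ and all margins $\alpha-(b_i-u_i)$. The problem is feasible exactly when $V\ge0$. The function $F$ is $2$-Lipschitz, so after rescaling we can learn it to accuracy $\varepsilon/3$. If $\widehat V<-\varepsilon/3$, infeasibility is certified. Otherwise the returned profile has $F\ge-\varepsilon$.

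For (b), maximise over the system and minimise over the followers, with
$$F=\max\{u_0-q,\ \max_{i\ge1}(b_i-u_i)-\alpha\}.$$
Here $k=2$ and $d=2n+1$. Learn to accuracy $\varepsilon/4$. If $\widehat V>\varepsilon/2$, the returned strategy ensures $F>0$, so $u_0>q$ at every $\alpha$-equilibrium. Otherwise $V<\varepsilon$, and "no" is correct. ∎

### A.6 Proofs of Lemma 5 and Proposition 1

Under any coupling, two bits with means $\beta_1,\beta'_1$ differ with probability at most $e_1$. Conversely,
$$e_1\le2\big(\beta_1(1-\beta'_1)+\beta'_1(1-\beta_1)\big).\tag{2}$$
To see this, assume by symmetry that $\beta_1+\beta'_1\le1$, and use $4\beta_1\beta'_1\le(\beta_1+\beta'_1)^2\le\beta_1+\beta'_1$.

*Lemma 5(a).* The law of the test leaf is a mixture of the $P_\rho$. We may therefore couple it with the reference leaf so that $\Pr[\lambda\ne\lambda']\le\tau^*$.

Choose a position uniformly and independently, and let agent 2 select it in both branches. Given the leaves and lines, draw agent 1's polynomials $p,p'$ independently from their conditional laws, averaging over its choice of row.

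For a fixed leaf, the resulting $(u,y,i)$ is uniform. When $\lambda=\lambda'$, both branches use the same $(u,y,i)$, and $(y,i)$ is independent of $(\lambda,u,p,p')$. Distinct polynomials agree on at most $mh$ of the at least $3mh$ possible values of $y$. When $p(y)\ne p'(y)$, the first bits differ for half of the choices of $i$. Averaging over the position, we get
$$\mathbb E[B]\le\tau^*+\Pr[\lambda=\lambda',\,p\ne p']\le\tau^*+3\Pr[\text{first bits differ}]\le\tau^*+3\,\mathbb E[e_1].$$
Some position therefore satisfies the required inequality.

*Lemma 5(b).* Choose a row $\rho$ attaining $\tau^*$. Let $\psi\in\mathbb F[X_1,\dots,X_m]$ have degree less than $h$ in each variable and agree on $I^m$ with the indicator of $\{\lambda:P_\rho(\lambda)>1/K\}$. Agent 1 always answers $p=\psi\circ\ell$. Its claim is then $\psi(\lambda)$, so $B=\tau^*$. At position $(w,i)$, the first bit is $\langle i,\psi(w)\rangle\bmod2$. ∎

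*Proposition 1.* Let $\Delta_j$ be the probability that independent draws of $\pi_j$ from the two branches differ. It depends only on $\sigma_1,\dots,\sigma_j$. We use three observations.

1. For $2\le j<k$, agent $j+1$ has a constant strategy giving $e_j\ge\Delta_j/4$, by averaging over the coordinates of $\mathrm{Enc}_j$. Also, $e_k\ge\Delta_k/g^2$ always holds. In both cases, $c_je_j\ge c_{j-1}\Delta_j$.
2. If agent $j$ is constant and $2\le j<k$, then $e_j\le\Delta_{j+1}$. If agent $k$ is constant, then $e_k=0$.
3. If agent 1 follows Lemma 5(b), then $3e_1\le c_1\Delta_2$, by (2).

For the upper bound, let agent 2 follow Lemma 5(a), and let each later even agent follow observation 1. These choices respect the quantifier order. Each even $j<k$ contributes at most $c_j\Delta_{j+1}$ to $F_0$, while the following odd term subtracts at least that much. A final even term is zero. Hence $F_0\le B-3e_1\le\tau^*$.

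For the lower bound, let agent 1 follow Lemma 5(b), and let each later odd agent follow observation 1. Each odd $j<k$ subtracts at most $c_j\Delta_{j+1}$, while the following even term adds at least that much. A final odd term is zero. Hence $F_0\ge B=\tau^*$. ∎

### A.7 Proof of Lemma 6

We use the lower bound for tolerant uniformity testing [23, 8]. There are constants $0<\tau_0<\tau_1<1$ such that distinguishing $\mathrm{TV}(p,U)\le\tau_0$ from $\mathrm{TV}(p,U)\ge\tau_1$ on $K$ points, with probability $2/3$, requires $\Omega(K/\ln K)$ samples.

Take $N_0=\lfloor cK/\ln K\rfloor$ with $c$ small. There are priors $\mu_0,\mu_1$ on these two classes whose laws of $N_0$ samples are within total variation distance $1/10$. Otherwise, the minimax theorem would give a single $[0,1]$-valued test whose expectations on the two classes are separated by $1/10$. A constant number of repetitions would then contradict the cited bound.

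Suppose a learner uses at most $T$ samples. Draw every row independently from $\mu_0$. Some row $\rho$ is sampled at most $T/M$ times in expectation. Compare this experiment with one in which row $\rho$ is instead drawn from $\mu_1$.

Couple the first $N_0$ samples of that row optimally, and keep all other randomness identical. The runs differ with probability at most $1/10+T/(MN_0)$. Correctness requires this to be at least $1/3$, so $T\ge MN_0/5$. ∎

### A.8 Proof of Theorem 2

Set $r=\lfloor d/2\rfloor-k-1\ge d/4$, $g=5\varepsilon^{-1/4}$ and $y_0=\varepsilon^{-r/16}$. For small $\varepsilon$, we have $y_0\ge4$.

Suppose $K\le\exp_{k-2}(y_0)$. For $\zeta\ge4$, the bound $|\mathcal M_j|\le(e^\zeta)^4$ implies $|\mathcal M_{j+1}|\le32\zeta+1\le\zeta^4$. Starting from $|\mathcal M_2|\le K^4$, we obtain $|\mathcal M_k|\le y_0^4=(g/5)^r$. The challenge game is therefore well defined and uses at most $d$ terms.

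Divide $F_0$ by its Lipschitz bound, which is $O(4^k\varepsilon^{-1/2})$. By Proposition 1, the cases $\tau^*\le\tau_0$ and $\tau^*\ge\tau_1$ then have values separated by $\Omega(4^{-k}\sqrt\varepsilon)$. This exceeds $3\varepsilon$ for small $\varepsilon$.

An episode or simulator call gives at most one sample from one row. By Lemma 6, learning therefore requires $\Omega(MK/\ln K)$ episodes, where $M$ is the number of rows.

(a) Let $K'=\min\{S/4,\exp_{k-2}(y_0)\}$, $h=\lceil8\log_2K'\rceil$ and $m=\lfloor\log_hK'\rfloor$. Then $h\ge8m$ and $K'/h<K\le K'$.

Use a binary tree with between $S/16$ and $S/8$ gates, each offering $A$ actions. Spell all later moves bit by bit. The tree uses at most $S/4$ states, the leaves use at most $S/2$, and the remaining moves use $O(\log^2S)$. The horizon is $O(\log^2S)$, and $M\ge SA/16$. The lower bound is $\Omega(SAK'/\ln^2K')$, which implies (a).

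(b) Fix an integer $m>2a$. Let $K'=\exp_{k-2}(y_0)$ and $h=\lfloor(K')^{1/m}\rfloor$, so that $K\ge K'/2^m$.

Make each move in a single step, including the choice among $\lfloor S/4\rfloor$ gates. This fits within $S=A=2^{O(h\log K)}$ and horizon $k+4$. Hence $\ln S=O(K^{1/m}\ln K)$ and $M=\Omega(SA)$.

For small $\varepsilon$, the bound $\Omega(MK/\ln K)$ exceeds $SA(\ln S)^a\sqrt{K'}$. Finally, $\sqrt{K'}\ge\exp_{k-2}(\sqrt{y_0})\ge Y$. ∎

### A.9 Proof of Theorem 3

Put $r_0=\lfloor(n-7)/2\rfloor\ge n/10$ and
$$K'=\min\{S/4,\varepsilon^{-r_0/16}\},\qquad r=\min\{r_0,\lceil4\log_2K'\rceil\},\qquad g=5\varepsilon^{-1/4}.$$
Choose $h$, $m$ and the tree as in Appendix A.8(a), with $k=2$. For small $\varepsilon$, we have $|\mathcal M_2|\le(g/5)^r$. Define
$$\phi(\pi)=\big(v(\pi),\|v(\pi)\|_2^2/r\big)\in[0,1]^{r+1}.$$

*Construction.* The system takes the role of agent 1. Two followers are *movers*, whose payoff is always $0$. The first mover takes the role of agent 2.

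After a row is chosen, play enters the test and reference branches with probability $1/4$ each. Otherwise it enters a *control* branch. There the two movers spell a position bit by bit, choosing each bit simultaneously. A mismatch ends the branch, and we set $\phi=0$ on that outcome.

Let $\omega$ be the mismatch probability conditional on the control branch. Write $\mathbb E_{\rm ctrl}$ for expectation conditional on that branch, and $\mathbb E_{\rm leaf}$ for expectation conditional on the other two. Consider the following $2r+5$ quantities:
$$-\omega,\qquad\pm\big(\mathbb E_{\rm leaf}\phi_i-\mathbb E_{\rm ctrl}\phi_i\big)\quad(i\le r+1),$$
$$\tau_0-B+3(\beta_1+\beta'_1),\qquad\tau_0-B+3(2-\beta_1-\beta'_1).$$
The branch probabilities are fixed, so each quantity is the expectation of a path function $R_j$ with $|R_j|\le25$.

Introduce a follower, called a *watchdog*, for each $R_j$. Before the tree is entered, the watchdogs in turn choose to stay or exit.

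- If anyone exits, the system receives $1$ and every watchdog receives $1/2$.
- If all stay, the system receives $0$ and watchdog $j$ receives $1/2+R_j/50$.

This uses $2r+7\le n$ followers; any others have no choices. It adds $O(\log S)$ states and steps. Outside the gates, there are at most four joint actions.

*Case $\tau^*\le\tau_0$.* Fix any system strategy. The movers use the position from Lemma 5(a) in all three branches. All the listed quantities are then non-negative. No watchdog gains by exiting, so staying gives an exact equilibrium with $u_0=0$. The learner must answer "no".

*Case $\tau^*\ge\tau_1$.* Let the system follow Lemma 5(b). Suppose some $\varepsilon$-equilibrium of the followers has $u_0\le3/4$. Then all watchdogs stay with probability at least $1/4$. Each can secure $1/2$ by exiting. Conditional on all staying, every listed quantity is therefore at least $-\eta$, where $\eta=200\varepsilon$. In particular, $\omega\le\eta$.

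The system is pure, so the control branch is entered through a unique history. At a step of that branch, let the movers choose bit $1$ with probabilities $\theta,\theta'$. The two agreement probabilities have product $\theta(1-\theta')\cdot\theta'(1-\theta)$. The smaller one is thus at most half the mismatch probability.

Following the more likely agreement at every step identifies a position $\pi_0$ that is spelled with probability at least $1-3\omega/2$. Hence $\|\mathbb E_{\rm leaf}\phi-\phi(\pi_0)\|_\infty\le5\eta/2$. Expanding the squared distance gives
$$\frac{\Pr_{\rm leaf}[\pi_2\ne\pi_0]}{g^2}\le\frac1r\,\mathbb E_{\rm leaf}\|v(\pi_2)-v(\pi_0)\|_2^2\le\frac{15\eta}2 .$$
The first bit is a fixed function of the position, so $e_1\le15g^2\eta$. The last two watchdog inequalities now give
$$\tau_1-\tau_0\le B-\tau_0\le3e_1+\eta\le46g^2\eta=O(\sqrt\varepsilon).$$
This is impossible for $\varepsilon\le\varepsilon_0$, if $\varepsilon_0$ is small enough. Every $\varepsilon$-equilibrium therefore has $u_0>3/4\ge q+\varepsilon$, and the learner cannot answer "no".

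The learner thus distinguishes the two cases. Lemma 6 gives $\Omega(SAK'/\ln^2K')$ episodes, and $K'\ge K_*/4$. ∎
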